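**Exact Threshold of Retarded Learning with Subquadratic Communication**

Claude

*Autonomous unpublished manuscript*

Herschkowitz and Opper [1] bounded the information that $m$ examples in $\mathbb R^N$ carry about an unknown unit vector $w$. Each example $x$ is standard normal in the directions orthogonal to $w$, and its component $\lambda=w\cdot x$ independently has density $P(\lambda)=e^{-\lambda^2/2-V(\lambda)}/\sqrt{2\pi}$. For centered $P$ they argued that nothing can be learned until $\alpha=m/N$ reaches
$$\alpha_{lb}=(1-\overline{\lambda^2})^{-2},$$
which depends on the variance alone. Buhot, Gordon and Nadal [2] noticed that the bound behind this argument can have a first order transition at some $\alpha_1<\alpha_{lb}$. The true threshold $\alpha^*$ may therefore lie well below $\alpha_{lb}$, in agreement with replica calculations [3,4]. This leaves open what a learner must do to profit from the examples when $\alpha^*<\alpha<\alpha_{lb}$.

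We show here that it must bring them together. Let $P$ be centered, continuous and bounded between two Gaussian curves. Divide the examples among a fixed number of learners, the largest of which holds a fraction $\theta$. Allow unlimited computation and any number of rounds of discussion, but only $o(N^2)$ bits in all. Then the threshold is exactly $\min\{\alpha_{lb},\alpha^*/\theta\}$. Either one learner succeeds alone, or the variance alone decides. Below this value and above $\alpha^*$, learning costs of order $N^2$ bits, which is the order of the number of entries in the data.

The replica predictions have been proved for the supervised analogue of this model [5]. Evidence that such windows are hard comes mostly from restricted classes of algorithms, such as statistical queries [6] or a fixed number of first order iterations [7]. The closest work is that of Dudeja and Hsu [8], who used communication bounds to limit the product of sample size, memory and number of passes in the present model, for a signal that is small with $N$. Further memory bounds for this and other planted problems appear in [9,10]. As far as we know, these communication and memory bounds do not locate a threshold in $\alpha$.

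Let $w$ be uniform on the unit sphere. Throughout, $P$ is fixed, continuous, different from the standard normal density, and satisfies, for some $c>0$,
$$\overline\lambda=0,\qquad c\,e^{-\lambda^2/c}\le P(\lambda)\le c^{-1}e^{-c\lambda^2}.\tag{1}$$
We write $v=\overline{\lambda^2}$, with $\alpha_{lb}=\infty$ if $v=1$. A sequence of unit vector estimates $\hat w$ *learns* if $\limsup_N\mathbb E(\hat w\cdot w)^2>0$. The threshold $\alpha^*$ is the supremum of those $\alpha$ for which no estimate based on $\lfloor\alpha N\rfloor$ examples learns.

Fix $B$ positive shares $\theta_b$ with sum one, and put $\theta=\max_b\theta_b$. Learner $b$ holds $m_b=\lfloor\theta_b\alpha N\rfloor$ examples. A *protocol* writes $L$ bits on a common board. The earlier bits determine who writes the next one, and that bit is any measurable function of the earlier bits, the writer's examples and its private randomness. The estimate is a function of the board. This is no restriction, since a learner can write down its own estimate with $O(N\ln N)$ bits. Shared randomness does not help, since it can be fixed at its best value.

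**Theorem.** *Under these assumptions $0<\alpha^*<\infty$. Put*
$$\alpha_c=\min\{\alpha_{lb},\ \alpha^*/\theta\}.$$

*(i) If $\alpha<\alpha_c$, no protocol with $L=o(N^2)$ learns.*

*(ii) If $\alpha>\alpha_c$, some protocol with $L=O(N\ln^2N)$ learns.*

*(iii) If $\alpha>\alpha^*$, some protocol with $L=O(N^2)$ learns.*

The substance is (i). We stop the protocol when the board first carries a small extensive amount of information. At that moment no learner can have jumped to a large overlap. A cavity argument, in the spirit of [11] but valid for arbitrary messages, then bounds everything a learner has disclosed by a function of its present overlap. Below $\alpha_{lb}$ these bounds force all overlaps to vanish. There is no induction over rounds, which is why their number is unrestricted.

Let $\gamma$ denote the standard normal law in any dimension, and put $g=e^{-V}$ and $D=\mathrm{KL}(P\|\gamma)$. We write
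$$K(Y|F)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y|F)\,\|\,\gamma\big)=K(Y)+I(Y;F).$$
This quantity increases with $F$ and obeys the chain rule in $Y$. The difference between the trivial and Bayes risks in [1,2] is
$$\Delta R_m=K(x_1,\dots,x_m)=mD-I(w;x_1,\dots,x_m).\tag{2}$$

**Lemma 1.** *For any $P$ with $D<\infty$, if no estimate based on $m=O(N)$ examples learns, then $\Delta R_m=o(N)$.*

*Proof.* By the chain rule and exchangeability, $\Delta R_m\le mK(x_{m+1}|x_1,\dots,x_m)$. Let $w,w'$ be independent draws from the posterior, and let $M$ be its second moment matrix. Then $\mathbb E(w\cdot w')^2=\mathbb E\,\mathrm{tr}M^2\le\mathbb E\|M\|\to0$, because $\mathbb E\|M\|$ is the best value of $\mathbb E(\hat w\cdot w)^2$.

Write $P=(1-p)P'+pP''$, where $P'$ and $P''$ are $P$ conditioned on $|\lambda|\le A$ and on $|\lambda|>A$. Convexity and $\mathrm{KL}\le\chi^2$ give
$$K(x_{m+1}|x_1,\dots,x_m)\le\mathbb E F_A(w\cdot w')-1+p\,\mathrm{KL}(P''\|\gamma).$$
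Here $F_A(q)$ is the mean of $(P'/\gamma)(y)\,(P'/\gamma)(y')$ for standard normals $y,y'$ of correlation $q$. It is bounded and continuous, with $F_A(0)=1$. Let $N\to\infty$ and then $A\to\infty$. ∎

A *probe of $w$ at scale $r$* is $S=(t,\,tw+\sqrt t\,z)$, where $t$ is uniform on $[r,2r]$ and $z\sim\gamma$, independently of everything else. For any law $\mu$ of $w$ on the sphere, let $\mu_S$ be the posterior, $u_S$ its mean and $C_S$ its covariance. If $S'$ is a second probe at scale $r'$, then
$$I(w;S)\le r,\quad \mathbb E\,C_S\preceq \frac{\mathrm{Id}}r,\quad \mathbb E\,\mathrm{tr}\,C_S^2\le\frac1r,\quad \mathbb E|u_{S,S'}-u_S|^2\le\frac{2r'}r.\tag{3}$$
These facts are standard in stochastic localization [12]. The first is the capacity bound, and the second follows by comparison with the linear estimate. For the last two, $\mathbb E[|u_S|^2\mid t]$ lies in $[0,1]$ and has derivative $\mathbb E[\mathrm{tr}\,C_S^2\mid t]$, and two probes combine by adding their values of $t$.

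We measure how far a projection of $\mu_S$ is from normal by
$$\Delta(x,\mu_S)=\int\gamma(dk)\,\Big|\int e^{ik\,x\cdot(w-u_S)}\mu_S(dw)-e^{-k^2(1-|u_S|^2)/2}\Big|.$$
By Lévy's theorem, $\Delta\to0$ implies that the law of $x\cdot(w-u_S)$ is tight and approaches $\mathcal N(0,1-|u_S|^2)$ weakly. The next lemma adapts Sudakov's theorem on typical projections [13] to a direction $x$ that may depend on $\mu$.

**Lemma 2.** *Let $r\to\infty$, and let $(\mu,x)$ be a random pair with $K(x|\mu)=o(r)$. Given the pair, draw $w$ from $\mu$ and a probe $S$ at scale $r$. Then $\mathbb E\,\Delta(x,\mu_S)\to0$.*

*Proof.* Let $\phi_\mu(x)$ be the average of $\Delta(x,\mu_S)$ over $S$. Moving $x$ by $\xi$ changes $\Delta$ by at most $(\xi^TC_S\xi)^{1/2}$, so by (3) $\phi_\mu$ is $r^{-1/2}$-Lipschitz. The Gaussian transport inequality gives
$$\mathbb E\phi_\mu(x)\le\mathbb E\int\phi_\mu\,d\gamma+\sqrt{2K(x|\mu)/r}.$$
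Let $y,y'$ be independent copies of $w-u_S$ under $\mu_S$. Then $|y|^2=1-|u_S|^2-2u_S\cdot y$, and both $|u_S\cdot y|$ and $|y\cdot y'|$ have mean at most $\|C_S\|^{1/2}$. Square the modulus in $\Delta$ and integrate over $x\sim\gamma$. The result is at most $5k^2\|C_S\|^{1/2}$, whose mean tends to zero by (3), uniformly in $\mu$. ∎

Now fix a protocol with $L=o(N^2)$, and define $\varepsilon\to0$ by
$$\varepsilon^4N^2=L+N\ln N .$$
Note that $\varepsilon^2N\to\infty$. Messages need not depend smoothly on the examples. We make them smooth by viewing the examples as noisy copies of cleaner ones.

Let $\mathcal O_\varepsilon$ be the action on densities of $\lambda\mapsto\sqrt{1-\varepsilon}\,\lambda+\sqrt\varepsilon z$, and put $P_\eta=(1-\eta)e^{-\eta\lambda^4}P$. For fixed $\eta\in(0,1)$ and all small $\varepsilon$ we have $\mathcal O_\varepsilon P_\eta\le P$. Outside a fixed compact set this follows from (1), since $P_\eta$ decays faster than any Gaussian. On that set it follows from the uniform convergence $\mathcal O_\varepsilon P_\eta\to P_\eta<P$. We let $\eta\to0$ so slowly with $N$ that the inequality persists.

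A *clean* example is *marked* with probability $\pi=\int P_\eta\to1$. Its component along $w$ has density $P_\eta/\pi$ if it is marked, and $(P-\mathcal O_\varepsilon P_\eta)/(1-\pi)$ otherwise. Its other components are standard normal. Replacing each marked example $x$ by $\sqrt{1-\varepsilon}\,x+\sqrt\varepsilon z$ reproduces the original law. We may thus give learner $b$ a matrix $X_b$ of clean examples and count the noise as private randomness.

The marks are independent of $w$. All posteriors, conditional probabilities and information quantities for clean examples are understood given the marks, and expectations average over them. The density of a clean $\lambda$ is at most $2P$ and tends to $P$ in $L^1$. The likelihood ratio $g_N=P_\eta/(\pi\gamma)$ of a marked example is positive and tends to $g$ locally uniformly. Since $P_\eta$ and $P-\mathcal O_\varepsilon P_\eta$ are both at most $P$, the divergence per example is at most $\mathbb E\ln g(\lambda)$ plus the entropy of a mark. Hence
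$$K(X_b|w)\le m_bD+o(N).\tag{4}$$

Next we stop the protocol. Let $\Pi$ be the complete board. Given the clean examples, the probability that $\Pi$ begins with a string $T$ is a product $\prod_b\kappa_b(X_b,T)$, where $\kappa_b$ is the probability that learner $b$ would write its own bits of $T$. Given $w$, that probability is $\prod_b\bar\kappa_b(w,T)$, with $\bar\kappa_b=\mathbb E[\kappa_b|w]$. Thus $\bar\kappa_b$ is the product of $\mathbb P(\text{bit}\mid\text{earlier bits},w)$ over the bits of $T$ written by $b$. Let $p_b(T)$ be the same product without conditioning on $w$, and set
$$\iota_b=\ln(\bar\kappa_b/p_b),\qquad\iota=\sum_b\iota_b .$$

Fix $\delta>0$, to be chosen below. From now on $T$ is the shortest prefix of $\Pi$ with $\iota\ge\delta N$, or $\Pi$ itself if there is none. This rule depends on $w$ and serves only in the analysis. (A crossing that depends on the hidden vector is also used in [14].) The joint law of $(w,X_b,T)$ is
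$$dw\;\mathbb P(dX_b|w)\;\kappa_b(X_b,T)\;\chi(w,T)\prod_{b'\ne b}\bar\kappa_{b'}(w,T),\tag{5}$$
where $\chi\in\{0,1\}$ indicates that the rule stops at $T$.

As the bits are written, $e^{-\iota_b}$ and $e^{-\iota}$ are supermartingales starting at one. So each of $\iota_b$ and $\iota$ ever falls below $-s$ with probability at most $e^{-s}$. A step of $\iota$ is at most $-\ln\mathbb P(\text{bit}\mid\text{earlier bits})$, so the probability that some step exceeds $3\ln N$ is at most $L/N^3$. Consequently, at $T$,
$$\iota-\iota_b\le\delta N+4\ln N\quad\text{with probability }1-o(1).\tag{6}$$

Put $j_b=\mathbb E\,\iota_b(T)/N$ and $j=\sum_bj_b$. The probability of stopping at a given string is at most the probability that $\Pi$ begins with it, so
$$I(w;T)\ge Nj\ge\delta N\,\mathbb P(T\ne\Pi)-1.\tag{7}$$
The weights $\kappa_b\prod_{b'\ne b}p_{b'}$ do not involve $w$, and they sum to one over the strings of each length. Their product with $\gamma(dX_b)$ is therefore a measure of mass $L+1$. Comparing (5) with it and using (4), we get
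$$I(w;X_b,T)\le m_bD+N(j-j_b)+o(N).\tag{8}$$

Let $S$ be a probe of $w$ at scale $\varepsilon N$. We first exclude a jump.

**Lemma 3.** *Suppose that $\Delta R_{m_b+n}=o(N)$, where $n=\lfloor\beta N\rfloor$ and $\beta>0$. For each $\varrho\in(0,1)$ and all small enough $\delta>0$, every unit vector $e$ computed from $(X_b,T,S)$ has $\mathbb P(|e\cdot w|\ge\varrho)\to0$.*

*Proof.* Let $X'$ consist of $n$ fresh examples of the original law. Let $2d$ be the least Kolmogorov distance between $\gamma$ and the law of $a\lambda+\sqrt{1-a^2}z$, for $\lambda\sim P$ and $\varrho\le|a|\le1$. None of these laws equals $\gamma$, as their characteristic functions show, so $d>0$ by compactness.

Let $E$ be the event that the empirical law of the entries of $X'e$ is at distance at least $d$ from $\gamma$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(|e\cdot w|\ge\varrho)\le\mathbb P(E)+o(1)$.

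By (2) and data processing, $I(w;X_b,X')\ge(m_b+n)D-o(N)$. With (4), this gives
$$K(X'|X_b)=nD-I(w;X'|X_b)=o(N).$$
So $\ell=\ln[d\mathbb P(X'|X_b)/d\gamma]$ has mean $o(N)$. Its negative part has mean at most one, hence $\ell/N\to0$ in probability.

Define a measure $Q$ of mass $L+1$ as follows. Give $X_b$ its true law, draw $X'$ independently from $\gamma$, and draw $w$ from $\mathbb P(dw|X_b,X')$. Give $T$ the weights $\kappa_b\prod_{b'\ne b}p_{b'}$, and let $S=(t,\sqrt t z)$. Under $Q$ the vector $e$ is independent of $X'$, so $Q(E)\le2(L+1)e^{-2nd^2}$.

Under the true law,
$$\ln(d\mathbb P/dQ)=\ell+\iota-\iota_b+t/2+\sqrt t\,z\cdot w .$$
By (6) this is at most $2\delta N$ with probability $1-o(1)$. Therefore $\mathbb P(E)\le o(1)+2(L+1)e^{2\delta N-2nd^2}$, which vanishes if $\delta<\beta d^2$. ∎

The central estimate involves the scalar channel $\sqrt s\,\lambda+z$, with $\lambda\sim P$. Let $J(s)$ be its mutual information and $\mathcal E(s)$ its minimum mean square error. Set $U(1)=D$ and, for $0\le q<1$ and $s=q/(1-q)$,
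$$U(q)=\frac v2-\frac12\ln(1-q)-J(s)-\frac{\mathcal E(s)}{2(1-q)}.$$
If $\nu$ is the posterior of $\lambda$ in this channel and $h$ is its mean, writing out the entropies gives
$$\mathbb E\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(h,1-q)\big)=D-U(q).\tag{9}$$
In particular $U\le D$. For a centered law with all moments finite, $\mathcal E(s)=v-v^2s+o(s)$ and $J(s)=vs/2+o(s)$ as $s\to0$ [15]. Hence
$$U(q)=\tfrac12(1-v)^2q+o(q).\tag{10}$$

Fix a learner, and write $X=X_b$ and $m=m_b$. Put $u=\mathbb E[w|X,T,S]$. Let $\hat u$ be $u$ with its coordinates rounded to multiples of $1/N$, and let $R=(T,S,\hat u)$. The next lemma bounds from below the information that remains in $X$ once $R$ is known.

**Lemma 4.** *Along any subsequence on which $|u|^2$ converges in law to a random variable $q$,*
$$\liminf\frac1mI(w;X|R)\ge D-\mathbb E\,U(q).$$

*Proof.* Let $i$ be uniform on $\{1,\dots,m\}$ and independent of everything else. Put $\lambda=x_i\cdot w$ and $h=x_i\cdot u$. We pass to further subsequences freely, and keep the same letters for limits in law. We first find the limit law of $(\lambda,h,q)$, and then bound the information in terms of it.

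We begin with the bound
$$\mathbb E\sum_{l\text{ marked}}\mathrm{KL}\big(\mathrm{law}(x_l|X_{-l},T)\,\|\,\gamma\big)\le\frac{L+O(m)}\varepsilon,\tag{11}$$
where $X_{-l}$ omits example $l$. Since $T$ is a function of $(w,\Pi)$, we may condition on $(w,X_{-l},\Pi)$ instead. The component $\lambda_l=x_l\cdot w$ reaches $\Pi$ only through its noisy copy, so it contributes at most $\mathrm{KL}(P_\eta/\pi\|\gamma)+O(1/\varepsilon)=O(1/\varepsilon)$.

Given also $\lambda_l$, the orthogonal part of $x_l$ has density proportional to $\mathbb P(\Pi|X,w)$ with respect to $\gamma$. By the logarithmic Sobolev inequality, it contributes at most $\frac12\mathbb E|\nabla_{x_l}\ln\mathbb P(\Pi|X,w)|^2$. If $z_l$ is the noise added to $x_l$, then
$$\nabla_{x_l}\ln\mathbb P(\Pi|X,w)=\sqrt{(1-\varepsilon)/\varepsilon}\;\mathbb E[z_l|X,w,\Pi].$$
As in [16], the squared mean of a law is at most twice its divergence from $\gamma$. For the collection $z$ of all these noises this gives $\mathbb E|\mathbb E[z|X,w,\Pi]|^2\le2I(z;\Pi|X,w)\le2L$, and (11) follows.

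The example $i$ is marked with probability $\pi\to1$, so in finding the limit law we may assume that it is. The factor $\kappa_b$ in (5) does not involve $w$. Therefore
$$\mathbb P(dw|X,T)=g_N(x_i\cdot w)\,\mu(dw)/Z,$$
where the probability measure $\mu$ is a function of $(i,X_{-i},T)$. Call *cavity law* the law in which, given $(i,X,T)$, the vector $w$ is drawn from $\mu$ and then probed.

The true law has density $g_N(\lambda)/Z$ with respect to the cavity law. This density is tight under the true law, because $\lambda$ is tight and $\mathbb E[1/Z]=\mathbb E[1/g_N(\lambda)]=1$. So tightness and convergence in probability pass from the cavity law to the true law.

By (11), $K(x_i|\mu)=O(\varepsilon^3N)=o(\varepsilon N)$, and Lemma 2 applies. Let $u^\circ$ be the mean of $\mu_S$, and put $\omega=x_i\cdot u^\circ$. Under the true law, then, $\Delta(x_i,\mu_S)\to0$ in probability, and $\lambda-\omega$ and $\omega$ are tight.

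Let $e$ be the direction of $u-u^\circ$. By (3), $e\cdot(w-u^\circ)\to0$ in probability under the cavity law, hence under the true law. This variable is bounded, and its conditional mean given $(i,X,T,S)$ is $|u-u^\circ|$. So $|u-u^\circ|\to0$ in probability.

The conditional law $\nu$ of $\lambda$ given $(i,X,T,S)$ is proportional to $g_N$ times the law of $x_i\cdot w$ under $\mu_S$. The random measures $\nu$ are tight, and their second moments are bounded in mean. Testing against continuous functions of compact support, we find in the limit
$$\nu(d\lambda)\propto g(\lambda)\,\mathcal N(\omega,1-q)(d\lambda),\qquad h=\int\lambda\,\nu(d\lambda).$$
Given $q<1$, the pair $(\lambda,\omega)$ thus has law $g(\lambda)\,\mathcal N(\omega,1-q)(d\lambda)\,\tau_q(d\omega)$, for some positive measure $\tau_q$.

The empirical law of the $\lambda_l$ converges to $P$, and $i$ is independent of them and of $u$. So in the limit $\lambda$ has law $P=g\gamma$ and is independent of $q$. It follows that $\tau_q*\mathcal N(0,1-q)=\gamma$, which forces $\tau_q=\mathcal N(0,q)$. In other words,
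$$\omega=q\lambda+\sqrt{q(1-q)}\,z .$$
Whatever the protocol, $\nu$ is therefore the posterior in (9). Its mean $h$ is strictly increasing in $\omega$, so $\nu=\mathrm{law}(\lambda|h,q)$.

We turn to the information. With $F=(i,R,x_1,\dots,x_{i-1})$, the chain rule gives $I(w;X|R)/m=I(w;x_i|F)$. We may assume that this stays bounded. The entropy of $(T,\hat u)$ is $O(L+N\ln N)$, and $K(X|S)\le K(X|w)=O(N)$. Hence
$$K(x_i|F)=K(X|R)/m=O(\varepsilon^4N).$$

Let $\mu'=\mathrm{law}(w|F)$, and let $S'$ be a new probe at scale $\varepsilon^2N$. Put $u'=\mathbb E[w|F,S']$ and $\omega'=x_i\cdot u'$. Lemma 2 applies to the law $\tilde{\mathbb P}$ under which $(w,S')$ and $x_i$ are made independent given $F$. The divergence of the true law from $\tilde{\mathbb P}$ is $I(w;x_i|F)$, so $\mathbb P(E)\le O(1)/\ln[1/\tilde{\mathbb P}(E)]$ for every event $E$. Under the true law, therefore, $\Delta(x_i,\mu'_{S'})\to0$ in probability, and $\lambda-\omega'$ and $\omega'$ are tight.

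Let $u''=\mathbb E[w|X,T,S,S']$. By (3), $\mathbb E|u''-u|^2\le2\varepsilon$, and also $|u-\hat u|\le N^{-1/2}$. Since $u'-\hat u=\mathbb E[u''-\hat u|F,S']$, we have $\mathbb E|u'-u|^2\to0$. Since $\|X\|^2/m$ is tight, both $x_i\cdot u''$ and $x_i\cdot\hat u$ differ from $h$ by $o(1)$ in probability. So, jointly with $\lambda$,
$$\zeta_N=(\omega',\,x_i\cdot\hat u,\,|u'|^2)\ \longrightarrow\ \zeta=(\omega',h,q).$$
The conditional mean of $\lambda$ given $(i,X,T,S,S')$ is $x_i\cdot u''$, and $\zeta_N$ is a function of these variables. By uniform integrability, $\mathbb E[\lambda|\zeta]=h$ in the limit.

Now keep $(F,S',x_i)$ and redraw $w$ from $\mu'_{S'}$. The divergence of the true law from this one is $I(w;x_i|F,S')$, which is at most $I(w,S';x_i|F)=I(w;x_i|F)$. The redrawing leaves $\zeta_N$ unchanged, and in the limit it gives $\lambda$ the conditional law $\mathcal N(\omega',1-q)$. Data processing and lower semicontinuity yield
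$$\liminf I(w;x_i|F)\ge\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\lambda|\zeta)\,\|\,\mathcal N(\omega',1-q)\big).$$

On $\{q=1\}$ we bound the divergence below by $0=D-U(1)$. On $\{q<1\}$, replacing $\omega'$ by the conditional mean $h$ can only lower it. By convexity, so can conditioning on $(h,q)$ in place of $\zeta$. What remains is (9). ∎

We can now prove (i). Pass to a subsequence on which $|u|^2$ has a limit in law $q_b$ for every learner $b$, and put $\bar q_b=\mathbb Eq_b$. Since $\hat u$ is a function of $(X_b,T,S)$,
$$I(w;R)=I(w;X_b,T,S)-I(w;X_b|R).$$
The right side is bounded above by (3), (8) and Lemma 4. The left side is at least $Nj$ by (7). It is also at least $\frac N2\mathbb E|\mathbb E[w|R]|^2=\frac N2\bar q_b-o(N)$, because the uniform law on the sphere satisfies $\mathbb Ee^{\xi\cdot w}\le e^{|\xi|^2/2N}$. Thus
$$\max\{j,\ \bar q_b/2\}\le j-j_b+\theta_b\alpha\,\mathbb EU(q_b)+o(1).\tag{12}$$
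So far we have assumed nothing about $\alpha$.

Since $\alpha<\alpha_{lb}$, (10) provides $a\in(0,1)$ and $\varrho\in(0,1)$ such that $\alpha U(q)\le aq/2$ for $q\le\varrho^2$. Since $\theta\alpha<\alpha^*$, Lemma 1 supplies the hypothesis of Lemma 3 for every learner. Choose $\delta$ accordingly, and apply Lemma 3 to the direction $e$ of $u$. As $|u|=\mathbb E[e\cdot w|X_b,T,S]$, we obtain $q_b\le\varrho^2$ almost surely.

The first entry of the maximum in (12) now gives $j_b\le a\theta_b\bar q_b/2+o(1)$. Inserting these bounds in the inequality for the second entry gives
$$\bar q_b\le a\sum_{b'}\theta_{b'}\bar q_{b'}\le a\max_{b'}\bar q_{b'}.$$
So every $\bar q_b$ is zero, and $j\le o(1)$. By (7), $T=\Pi$ with probability $1-o(1)$. Finally, by (3), any unit vector $e$ computed from $(X_b,T,S)$ satisfies
$$\mathbb E(e\cdot w)^2\le\mathbb E|u|^2+(\varepsilon N)^{-1/2}\to0.\tag{13}$$
Every subsequence has a further subsequence of this kind, so (i) is proved.

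The same inequalities show that $\alpha^*>0$. For one learner and an empty board, (12) reads $\bar q/2\le\alpha\,\mathbb EU(q)$. By (10) and $U\le D$, we have $U(q)\le Cq$ on $[0,1]$ for some $C>0$. For $\alpha<1/(2C)$, then, (13) excludes learning even from the clean examples.

To see that $\alpha^*<\infty$, take a probe $S$ at scale $N$. Given $t$, the overlap of its direction with $w$ concentrates at $\sqrt{t/(t+N)}\ge2^{-1/2}$. Projecting an example on this direction shows that $K(x|S)\ge c'>0$ for large $N$. Hence $\Delta R_m\ge mK(x|S)-I(w;S)\ge mc'-N$, and Lemma 1 gives $\alpha^*\le1/c'$.

For (ii), if $\theta\alpha>\alpha^*$ the largest learner works alone and writes down its estimate. Suppose instead that $\alpha>\alpha_{lb}$, and let $\Sigma$ be the average of $xx^T$ over all examples. By rotation invariance, the law of $\Sigma$ depends on the components $\lambda_l$ only through their mean square, which tends to $v$. So $\Sigma$ can be coupled, to within $o(1)$ in norm, to the matrix obtained when $P=\mathcal N(0,v)$.

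For that model, $|v-1|>\alpha^{-1/2}$ implies that an extreme eigenvalue tends to $v+v/[\alpha(v-1)]$ [17]. If $v>1$, this exceeds $(1+\alpha^{-1/2})^2$. If $v<1$, then $\alpha>1$ and the limit is below $(1-\alpha^{-1/2})^2$. These two values are the limiting extremes of the quadratic form of $\Sigma$ on unit vectors orthogonal to $w$. A unit vector that nearly attains the outlying eigenvalue thus has overlap with $w$ bounded away from zero.

The power method, applied to $\Sigma$ or to $C\,\mathrm{Id}-\Sigma$ with $C$ large, finds such a vector from a random start in $O(\ln N)$ steps. At each step every learner writes its share of one matrix–vector product. Rounding errors grow by a bounded factor per step, so $O(\ln N)$ bits per coordinate suffice. This proves (ii).

For (iii), let $m$ be the total number of examples. The proof of Lemma 3 applies also to the original examples with no board. It shows that
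$$\Delta R_m=o(N)\quad\text{implies}\quad\alpha\le\alpha^*.\tag{14}$$
So $\limsup\Delta R_m/N>0$ when $\alpha>\alpha^*$. Replace every example by $\sqrt{1-\varepsilon}\,x+\sqrt\varepsilon z$, now with $\varepsilon$ fixed. By (2), this lowers $\Delta R_m$ by at most $m[D-\mathrm{KL}(\mathcal O_\varepsilon P\|\gamma)]$. The bracket tends to zero with $\varepsilon$, by lower semicontinuity. For small $\varepsilon$, Lemma 1 then shows that the noisy examples permit learning.

Given shared randomness, the output of a channel with mutual information $I$ bits can be reproduced exactly from a message of mean length at most $I+\log_2(I+1)+5$ [18]. Each learner can therefore publish its noisy examples with $O(N^2)$ bits on average. Cutting the messages off at a large multiple of $N^2$ changes the outcome with arbitrarily small probability. This completes the proof of the theorem. ∎

Consider the example of [2], an equal mixture of two normal laws with centers $\pm\rho$ and width $\sigma=0.5$, and let the $B$ shares be equal. For $\rho=1$ one has $\alpha_{lb}=16$, while the calculation in [2] gives $\Delta R_m=o(N)$ below $\alpha_1\simeq4.477$. By (14), $\alpha^*\ge\alpha_1$. With that numerical value, the threshold is exactly $16$ for every $B\ge4$. For $\rho^2=3/4$ the variance is one, and the threshold is $B\alpha^*$ for every $B$. In that case subquadratic discussion does not advance the onset of learning at all.

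The theorem also constrains a single learner with little memory. Given $\alpha<\alpha_{lb}$, cut the examples into a fixed number $B$ of blocks, each below $\alpha^*$. By the usual reduction [19], an algorithm making $p$ passes with $s$ bits of memory gives a protocol of $O(Bps+N\ln N)$ bits. It cannot learn if $ps=o(N^2)$.

We have not determined the best overlap above $\alpha_c$, and assumption (1) excludes the discrete laws considered at the end of [2]. For the densities treated here, both $\alpha_{lb}$ and $\alpha^*$ have an exact meaning. The second is the threshold when a sufficiently large multiple of $N^2$ bits may be exchanged. The first, when finite, is the threshold for subquadratic communication as soon as no learner holds more than a fraction $\alpha^*/\alpha_{lb}$ of the examples.

---

[1] D. Herschkowitz and M. Opper, Phys. Rev. Lett. **86**, 2174 (2001); cond-mat/0103275.

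[2] A. Buhot, M. B. Gordon and J.-P. Nadal, *Rigorous bounds to retarded learning*, cond-mat/0201256. The exponent in $\alpha_{lb}$ is printed there as $-1$; the numerical values use $-2$, as does [1].

[3] P. Reimann and C. Van den Broeck, Phys. Rev. E **53**, 3989 (1996).

[4] A. Buhot and M. B. Gordon, Phys. Rev. E **57**, 3326 (1998).

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).

[6] I. Diakonikolas, D. M. Kane and A. Stewart, *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, FOCS (2017).

[7] M. Celentano, A. Montanari and Y. Wu, *The estimation error of general first order methods*, COLT (2020).

[8] R. Dudeja and D. Hsu, *Statistical-computational trade-offs in tensor PCA and related problems via communication complexity*, arXiv:2204.07526.

[9] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan, *A unified approach to memory-sample tradeoffs for detecting planted structures*, arXiv:2603.00770.

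[10] *Memory-sample tradeoffs in high-dimensional statistics*, arXiv:2612.42591.

[11] M. Mézard, J. Phys. A **22**, 2181 (1989).

[12] R. Eldan, Probab. Theory Relat. Fields **176**, 737 (2020); A. El Alaoui and A. Montanari, IEEE Trans. Inf. Theory **68**, 7423 (2022).

[13] V. N. Sudakov, Soviet Math. Dokl. **19**, 1578 (1978); P. Diaconis and D. Freedman, Ann. Statist. **12**, 793 (1984).

[14] *Optimal observation time and query complexity for spherical tensor PCA*, arXiv:2612.43030.

[15] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005); D. Guo, Y. Wu, S. Shamai and S. Verdú, ibid. **57**, 2371 (2011).

[16] L. P. Barnes, Y. Han and A. Özgür, *Lower bounds for learning distributions under communication constraints via Fisher information*, J. Mach. Learn. Res. **21** (2020).

[17] J. Baik and J. W. Silverstein, J. Multivariate Anal. **97**, 1382 (2006).

[18] C. T. Li and A. El Gamal, IEEE Trans. Inf. Theory **64**, 6967 (2018).

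[19] N. Alon, Y. Matias and M. Szegedy, J. Comput. Syst. Sci. **58**, 137 (1999).
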